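# A nearly tight $n^{3/2}$ lower bound for Gibbs sampling from coordinatewise smooth distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi\propto e^{-f}$ be a density on $\mathbb R^n$ with $|\partial_j^2f|\le L$ for every coordinate $j$. If $f$ is $(L/\kappa)$-strongly convex, the random-scan Gibbs sampler is known to mix in $O^\star(\kappa n)$ steps from a warm start. We show that this rate is lost when strong convexity is weakened to a Poincaré inequality with constant $\kappa/L$, and we find the rate that replaces it. For all sufficiently large $n$ and $\kappa$, we construct such a target on which the sampler needs $\Omega(\kappa n^{3/2}/\sqrt{\log n})$ steps from a $2$-warm start. The target is a Lipschitz image of a Gaussian, so log-Sobolev and Cheeger inequalities do not help. Conversely, $O^\star(\kappa n^{3/2})$ steps from a warm start suffice for every such target. More generally, if $|\partial_j^lf|\le L^{l/2}$ for $2\le l\le m$, with $m$ fixed, the worst-case exponent of $n$ is exactly $1+1/m$.

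## 1 Introduction

Guarantees for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^n$ usually rest on two hypotheses. A global one, such as log-concavity, rules out bottlenecks. A local one, such as smoothness of $f$, lets the algorithm take steps of reasonable size. The Gibbs sampler redraws one randomly selected coordinate at a time from its conditional distribution, so it only consults $f$ on lines parallel to the axes. The natural local hypothesis for it is smoothness along those lines.

Wadia [1] proved a warm-start mixing time of $O^\star(\kappa^2n^{7.5})$ when $f$ is $\mu$-strongly convex and $L$-smooth, where $\kappa=L/\mu$ and $O^\star$ hides logarithmic factors. The proof extends the tiling argument of Laddha and Vempala [2], and it draws on convexity through concentration and an isoperimetric inequality. Ascolani, Lavenant, and Zanella [3] obtained the sharp rate $O^\star(\kappa n)$ for these targets. Their proof needs smoothness only along the coordinate axes, but it uses convexity directly.

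On the class studied in [1], the rate is thus settled, and the remaining room for improvement lies in the hypotheses. Goyal, Deligiannidis, and Kantas [4] point out that it is unclear whether the methods of [1, 3] extend to targets that satisfy only a Poincaré or log-Sobolev inequality. They prove polynomial bounds for such targets when the conditional distributions depend regularly on the other coordinates. For example, a Cheeger inequality and conditionals that are Lipschitz in total variation give them $O^\star(n^4)$ steps, with the other parameters fixed.

We determine what happens when both hypotheses of [1] are weakened together.

**Definition 1 (Coordinatewise smooth targets).** Let $m\ge2$ be an integer, $L>0$, and $\kappa\ge1$. The class $\mathcal P_m(n,L,\kappa)$ consists of the probability densities $\pi\propto e^{-f}$ on $\mathbb R^n$, with $f$ continuous, such that

$$|\partial_j^lf|\le L^{l/2}\qquad\text{for all } j\in[n] \text{ and } 2\le l\le m, \tag{1}$$

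$$\operatorname{Var}_\pi(h)\le\frac\kappa L\int|\nabla h|^2\,\pi\qquad\text{for all } h\in C_c^\infty(\mathbb R^n). \tag{2}$$

The derivatives in (1) are taken in the weak sense.

No bound is placed on the gradient of $f$ or on its mixed derivatives. Every target considered in [1] belongs to $\mathcal P_2(n,L,L/\mu)$. Write $\tau(\gamma)$ for the number of steps needed to come within total variation distance $\gamma$ of $\pi$. Our main result follows.

**Theorem 1.1.** *Fix $m\ge2$. There are positive constants $c,C,n_0,\kappa_0$, depending only on $m$, with the following properties.*

*(a) For all $n\ge n_0$, $\kappa\ge\kappa_0$, and $L>0$, there are a target $\pi\in\mathcal P_m(n,L,\kappa)$ and a $2$-warm start from which the Gibbs sampler has*

$$\tau(\gamma)\ge c\,\frac{\kappa\,n^{1+1/m}}{(\log n)^{1/m}}\,\log\frac1\gamma\qquad\text{for all }\gamma\in(0,1/4].$$

*The target is the image of the standard Gaussian under a $\sqrt{\kappa/L}$-Lipschitz map. The same lower bound holds for every lazy $\pi$-reversible chain that changes at most one coordinate per step.*

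*(b) For all $n\ge2$, every $\pi\in\mathcal P_m(n,L,\kappa)$, and every $M$-warm start, the Gibbs sampler has*

$$\tau(\gamma)\le C\kappa\,n^{1+1/m}\,\log\frac{\kappa nM}\gamma\,\log\frac M\gamma\qquad\text{for all }\gamma\in(0,1/2).$$

With $m=2$, the theorem of [1] therefore survives without convexity and without control of mixed derivatives. Its exponent improves from $7.5$ to $1.5$ on this larger class, and it cannot be improved further. No finite order of coordinatewise smoothness restores the linear rate of [3]. The last sentence of part (a) covers non-uniform scans and lazy Metropolis-within-Gibbs algorithms.

The same targets limit the isoperimetric inequality at the center of [1]. We write $\Pi$ for the measure with density $\pi$.

**Definition 2 (Axis-disjoint sets [2]).** Two sets are axis-disjoint if no line parallel to a coordinate axis meets both.

**Theorem 1.2.** *Fix $m\ge2$. The constants below depend only on $m$.*

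*(a) If $n\ge n_0$ and $\kappa_0\le\kappa\le n^{10}$, the target of Theorem 1.1(a) admits a partition $S_1\cup S_2\cup S_3$ of $\mathbb R^n$, with $S_1$ and $S_2$ axis-disjoint, such that*

$$\Pi(S_1)=\Pi(S_2)\ge\frac13,\qquad \Pi(S_3)\le\frac C{\sqrt{\kappa n}}\left(\frac{\log n}n\right)^{1/(2m)}.$$

*(b) For all $n\ge2$, $\pi\in\mathcal P_m(n,L,\kappa)$, and $\varepsilon\in(0,1/2)$, every measurable partition with $S_1$ and $S_2$ axis-disjoint satisfies*

$$\Pi(S_3)\ge\frac c{\kappa n^{1+1/m}\log(\kappa n/\varepsilon)}\big(\min\{\Pi(S_1),\Pi(S_2)\}-\varepsilon\big).$$

For a cube, and hence for a Gaussian product measure, the optimal coefficient is of order $n^{-1/2}$, by a theorem of Fernandez [5]. Part (a) with $m=2$ gives $n^{-3/4}(\log n)^{1/4}$ at constant $\kappa$. Part (b) should be compared with the coefficient $\kappa^{-1}n^{-11/4}$, up to logarithms, in [1].

Part (b) of both theorems comes from a weak Poincaré inequality, in the sense of [6]. Let $P_j$ denote conditional expectation under $\pi$ given all coordinates except the $j$th.

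**Lemma 1.3.** *Let $\pi\in\mathcal P_m(n,L,\kappa)$, $n\ge2$, and $\varepsilon\in(0,1/2)$. For a constant $C$ depending only on $m$, every measurable $g:\mathbb R^n\to[0,1]$ satisfies*

$$\operatorname{Var}_\pi(g)\le C\kappa n^{1/m}\log\frac{\kappa n}\varepsilon\;\sum_{j=1}^n\int(g-P_jg)^2\,\pi\;+\;\varepsilon .$$

Several ingredients have precedents. High-frequency cosine perturbations of a Gaussian appear in lower bounds for Metropolized Langevin algorithms [7, 8]. Those perturbations are separable and would not slow the Gibbs sampler; ours share a common random phase. It is classical that highly informative latent variables slow Gibbs sampling [9]. Bounding a spectral gap by solving a divergence equation is the method of Kook and Vempala [10] for convex bodies, and transfers of Poincaré inequalities from diffusions to chains are also studied in [11]. We combine that method with classical elliptic energy estimates, applied one coordinate at a time.

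Section 3 contains the construction. Section 4 deduces the mixing upper bound from Lemma 1.3. Section 5 proves that lemma and Theorem 1.2, and Section 6 discusses what remains open.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line. In numerical expressions such as $2\pi$, the symbol $\pi$ has its usual meaning. Dilating $\mathbb R^n$ changes $L$ but preserves $\kappa$, mixing times, and axis-disjointness. It is therefore enough to prove each statement for one value of $L$.

For a probability density $w$, let $\|\cdot\|_w$ and $\langle\cdot,\cdot\rangle_w$ be the norm and inner product of $L^2(w)$. Define

$$\mathcal D_w(g)=\sum_{j=1}^n\min\big\{\|g-g_j\|_w^2:\ g_j\text{ does not depend on }x_j\big\}.$$

When $w=\pi$, the $j$th minimum is attained at $g_j=P_jg$.

The Gibbs sampler has transition operator $P=\frac1n\sum_jP_j$. As an average of orthogonal projections, $P$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. If $\xi\sim\pi$ and $\xi'$ is obtained from $\xi$ by one step, then

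$$\langle g,(I-P)g\rangle_\pi=\tfrac12\,\mathbb E\big(g(\xi)-g(\xi')\big)^2=\tfrac1n\mathcal D_\pi(g). \tag{3}$$

The spectral statement and the first equality also hold for any lazy reversible chain.

Let $\pi^t$ be the law of the chain after $t$ steps. The start is $M$-warm if $\pi^0\le M\pi$. If $\pi^0=g\pi$, reversibility gives $\pi^t=(P^tg)\pi$. The mixing time is $\tau(\gamma)=\min\{t:d_{TV}(\pi^t,\pi)\le\gamma\}$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The image of the standard Gaussian under an $R$-Lipschitz map satisfies the Poincaré inequality with constant $R^2$. It also inherits the Gaussian log-Sobolev and isoperimetric inequalities, rescaled by $R$.

## 3 Lower bounding the mixing time

### 3.1 The target

Let $N=\lfloor n/2\rfloor$, and use coordinates $(x,y)\in\mathbb R^N\times\mathbb R^N$. If $n$ is odd, append an independent standard Gaussian coordinate, on which none of the functions or sets below will depend. For a parameter $\beta\ge1$, set

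$$b=3000\log N,\qquad a=\sqrt{b/N},\qquad k=a^{-1/m},\qquad \sigma^2=\beta/b. \tag{4}$$

We assume that $N$ is large in terms of $m$. In particular,

$$a\le\tfrac14,\qquad e^{-k^2/2}\le N^{-2},\qquad 40\sqrt b\le k\le N^{1/4}.$$

Let $\mathbf e=N^{-1/2}(1,\dots,1)$. Draw $y$ from the centered Gaussian with covariance $\Sigma=I+(\sigma^2-1)\mathbf e\mathbf e^\top$, and put $s=\langle\mathbf e,y\rangle$. Thus $s$ is normal with variance $\sigma^2$. Given $y$, draw $x_1,\dots,x_N$ independently from the density

$$p_s(t)=\frac{\varphi(t)\,\big(1+a\cos k(t-s)\big)}{Z(s)},\qquad Z(s)=1+ae^{-k^2/2}\cos ks .$$

The target $\pi$ is the joint density of $(x,y)$. Its potential is

$$f(x,y)=\tfrac12|x|^2+\tfrac12y^\top\Sigma^{-1}y-\sum_{i=1}^N\log\big(1+a\cos k(x_i-s)\big)+N\log Z(s). \tag{5}$$

Each $x_i$ carries a faint ripple of phase $ks$, and together the ripples record that phase accurately. We will see that a continuous motion can carry the ripples along with $s$ at little cost, whereas a move in one coordinate barely changes the recorded phase.

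**Fact 3.1.** *There is $L_0\ge1$, depending only on $m$, such that (5) satisfies (1) with $L=L_0$.*

*Proof.* For $1\le l\le m$ and $0\le a\le1/4$, the $l$th derivative of $\theta\mapsto\log(1+a\cos\theta)$ is bounded by $Ca$. The diagonal entries of $\Sigma^{-1}$ are at most $1+\sigma^{-2}/N\le2$. Since $ak^m=1$, for $2\le l\le m$ we obtain

$$|\partial_{x_i}^lf|\le1+Cak^l\le C,\qquad |\partial_{y_j}^lf|\le2+CNa\big(k/\sqrt N\big)^l\le C. \qquad\square$$

**Lemma 3.2.** *The target is the image of the standard Gaussian under a $20\sqrt\beta$-Lipschitz map.*

*Proof.* Let $F_s$ be the distribution function of $p_s$, and let $T_s=F_s^{-1}\circ\Phi$. We bound both derivatives of $T_s(z)$. Write $t=T_s(z)$, and note that $\frac12\varphi\le p_s\le2\varphi$.

The last inequality gives

$$\min\{\Phi(z),1-\Phi(z)\}\le2\min\{\Phi(t),1-\Phi(t)\}.$$

The function $\varphi\circ\Phi^{-1}$ is concave, vanishes at $0$, and is symmetric about $1/2$. Hence $\varphi(z)\le2\varphi(t)$, and

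$$0<\partial_zT_s(z)=\varphi(z)/p_s(t)\le4.$$

Next, $\partial_sT_s(z)=-\partial_sF_s(t)/p_s(t)$, where

$$\partial_sF_s(t)=\frac a{Z(s)}\int_{-\infty}^tk\sin k(r-s)\,\varphi(r)\,dr-\frac{Z'(s)}{Z(s)}F_s(t).$$

Suppose $t\le0$. Integration by parts bounds the absolute value of the integral by $\varphi(t)+\int_{-\infty}^t|\varphi'|=2\varphi(t)$. Also $|Z'|\le a$, $Z\ge3/4$, and $F_s(t)\le2\Phi(t)\le3\varphi(t)$. Consequently $|\partial_sT_s(z)|\le14a$. For $t\ge0$, the same calculation applies to the upper tail $1-F_s$.

Now map a standard Gaussian pair $(z,z')$ to

$$y=\Sigma^{1/2}z',\qquad x_i=T_s(z_i),\qquad\text{where } s=\sigma\langle\mathbf e,z'\rangle .$$

The image has law $\pi$. The Lipschitz constant is at most $4+14a\sqrt N\sigma+\max\{1,\sigma\}$. This is at most $20\sqrt\beta$, because $a\sqrt N\sigma=\sqrt\beta$. $\square$

Set $\kappa_0=400L_0$ and, given $\kappa\ge\kappa_0$, take $\beta=\kappa/\kappa_0$. Then $20\sqrt\beta=\sqrt{\kappa/L_0}$, so $\pi\in\mathcal P_m(n,L_0,\kappa)$.

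### 3.2 A slowly moving statistic

Define

$$W=\frac1N\sum_{i=1}^Ne^{\mathrm ik(x_i-s)},\qquad \hat s=s+\frac{\arg W}k .$$

Here $\arg$ takes values in $(-\pi,\pi]$, and $\arg0=0$. Thus $|\hat s-s|\le\pi/k$ everywhere. Also define

$$\tilde y_j=y_j-\frac1{N-1}\sum_{i\ne j}y_i,\qquad G=\Big\{\operatorname{Re}W\ge\frac a4,\ \ \max_j|\tilde y_j|\le\frac{\sqrt N}k\Big\},\qquad \Delta=\frac8{Nak}.$$

The reflection $(x,y)\mapsto(-x,-y)$ preserves $\pi$ and $G$. It changes the sign of $\hat s$ outside the null set $\{W\in(-\infty,0)\}$.

**Lemma 3.3.** *We have $\Pi(G^c)\le2N^{-10}$. If two points of $G$ differ in at most one coordinate, their values of $\hat s$ differ by at most $\Delta$.*

*Proof.* Conditionally on $s$, the summands of $\operatorname{Re}W$ are independent, lie in $[-1,1]$, and have mean

$$\frac1{Z(s)}\Big(\frac a2+e^{-k^2/2}\cos ks+\frac a2e^{-2k^2}\cos2ks\Big)\ge\frac a3 .$$

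Hoeffding's inequality gives $\Pi(\operatorname{Re}W<a/4)\le e^{-b/288}\le N^{-10}$.

The linear form $\tilde y_j$ has a coefficient vector orthogonal to $\mathbf e$. It is therefore a centered normal variable of variance at most $2$, whatever the value of $\sigma$. Since $N/k^2\ge\sqrt N$, the second condition defining $G$ fails with probability at most $2Ne^{-\sqrt N/4}\le N^{-10}$.

Now take two points of $G$, and use primes for quantities at the second one.

**Case 1.** *The points differ in $x_i$.* Then $s=s'$ and $|W-W'|\le2/N$. The segment from $W$ to $W'$ lies in $\{\operatorname{Re}\ge a/4\}$, where $\arg$ is $(4/a)$-Lipschitz. Hence $|\hat s-\hat s'|\le\Delta$.

**Case 2.** *The points differ in $y_j$.* The number $e^{\mathrm ik\hat s}$ is the direction of $\sum_ie^{\mathrm ikx_i}$, which does not involve $y$. Therefore $k(\hat s-\hat s')\in2\pi\mathbb Z$. On the other hand,

$$k|s-s'|=\frac k{\sqrt N}|\tilde y_j-\tilde y_j'|\le2,\qquad|\arg W-\arg W'|<\pi .$$

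It follows that $k|\hat s-\hat s'|<2\pi$, and so $\hat s=\hat s'$. $\square$

### 3.3 Proof of Theorem 1.1(a)

Let $P$ be the Gibbs sampler, or any lazy $\pi$-reversible chain that changes at most one coordinate per step. Let $(\xi,\xi')$ be one step in stationarity. Both points have law $\pi$, and

$$|\hat s-\hat s'|\le\frac{\max_j|\tilde y_j|+\max_j|\tilde y_j'|}{\sqrt N}+\frac{2\pi}k .$$

The right side has fourth moment at most $C$, since $\mathbb E\max_j\tilde y_j^4\le12N$. Apply Lemma 3.3 when both points lie in $G$, and Cauchy–Schwarz otherwise. This gives

$$\mathbb E(\hat s-\hat s')^2\le\Delta^2+CN^{-5}\le\frac C{Nbk^2}. \tag{6}$$

Let $g$ be $10\hat s/\sigma$, truncated to $[-1,1]$. By symmetry $g$ has mean zero, so $\pi^0=(1+g)\pi$ is a $2$-warm start. Since $\pi/k\le\sigma/10$,

$$\|g\|_\pi^2\ge\Pi(|s|\ge\sigma/5)\ge\tfrac34 .$$

By (3), (6), and $\sigma^2b=\beta$,

$$\eta:=\frac{\langle g,(I-P)g\rangle_\pi}{\|g\|_\pi^2}\le\frac C{\beta Nk^2}\le\frac12 .$$

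The spectrum of $P$ lies in $[0,1]$. Jensen's inequality for the spectral measure of $g$ therefore yields

$$d_{TV}(\pi^t,\pi)=\tfrac12\int|P^tg|\,\pi\ \ge\ \tfrac12\langle g,P^tg\rangle_\pi\ \ge\ \tfrac38(1-\eta)^t\ \ge\ \tfrac38e^{-2\eta t}.$$

For $\gamma\le1/4$, we conclude that $\tau(\gamma)\ge c\beta Nk^2\log(1/\gamma)$. Substituting $\beta=\kappa/\kappa_0$ and $k^2=(N/b)^{1/m}$ completes the proof. $\square$

## 4 Upper bounding the mixing time

We assume Lemma 1.3 for now.

*Proof of Theorem 1.1(b).* Let $g_t=\pi^t/\pi$ and $V_t=\operatorname{Var}_\pi(g_t)$. Then $0\le g_t\le M$ and $V_0\le M$. Apply Lemma 1.3 to $g_t/M$ with $\varepsilon=\gamma^2/M^2$. It gives

$$V_t\le K\,\mathcal D_\pi(g_t)+\gamma^2,\qquad K=C\kappa n^{1/m}\log\frac{\kappa nM}\gamma .$$

Since $P^2\le P$, identity (3) implies $V_{t+1}\le V_t-\mathcal D_\pi(g_t)/n$. Therefore

$$V_{t+1}-\gamma^2\le\Big(1-\frac1{nK}\Big)(V_t-\gamma^2).$$

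For $t\ge nK\log(M/\gamma^2)$, we obtain $V_t\le2\gamma^2$. Then $d_{TV}(\pi^t,\pi)\le\frac12\sqrt{V_t}\le\gamma$. $\square$

## 5 Isoperimetry

The proof of Lemma 1.3 uses two approximations. We first replace $\pi$ by a nearby density whose logarithmic derivatives are bounded in each coordinate. We then replace $g$ by a nearby function with a small gradient, to which (2) can be applied.

### 5.1 Approximation theory

#### 5.1.1 Approximating the density

**Lemma 5.1.** *Suppose that $\pi$ satisfies (1) with $L=1$, and let $0<p\le1/(2n)$. There is a probability density $w\ge(1-p)^n\pi$ such that*

$$|\partial_j^lw|\le\Lambda^lw\qquad\text{for all }j\in[n]\text{ and }1\le l\le m, \tag{7}$$

*where $\Lambda^2=C\log(1/p)\ge1$.*

*Proof.* Let $\chi$ be the standard Cauchy density. It satisfies $|\chi^{(l)}|\le C\chi$ for $l\le m$. Let $w$ be the density of $X+Y$, where $X\sim\pi$ and the coordinates of $Y$ are independent of $X$ and of each other. Each $Y_j$ equals zero with probability $1-p$ and is drawn from $\chi$ otherwise. Then $w\ge(1-p)^n\pi$.

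Fix $j$. Inequality (7) is preserved by translations and mixtures, so it suffices to verify it after adding $Y_j$ alone. Let $v$ be the restriction of $\pi$ to a line in direction $j$. On that line, the new density is

$$\tilde v=(1-p)v+p\,\chi*v .$$

Fix a point $t$ of the line, and put $q=|(\log v)'(t)|$. By (1),

$$|v^{(l)}(t)|\le C(1+q)^lv(t).$$

At distance $r$ from $t$ in the direction in which $v$ increases, $v$ is at least $v(t)e^{qr-r^2/2}$. Integrating over $r\in[q,q+1]$ gives

$$(\chi*v)(t)\ge v(t)\,e^{(q^2-1)/2}\chi(q+1)\ge c\,v(t)\,e^{q^2/4}.$$

If $q^2\le8\log(1/p)$, then $(1+q)^lv(t)\le(C\log(1/p))^{l/2}\,\tilde v(t)$. Otherwise $pe^{q^2/4}\ge e^{q^2/8}\ge c(1+q)^m$, and so $(1+q)^lv(t)\le C\tilde v(t)$. Together with $|(\chi*v)^{(l)}|\le C\chi*v$, these estimates prove (7). $\square$

#### 5.1.2 Approximating the function

Let $H^1(w)$ be the closure of $C_c^\infty$ in the norm $(\|h\|_w^2+\|\nabla h\|_w^2)^{1/2}$.

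**Lemma 5.2.** *Let $w$ be a probability density satisfying (7). For each $g\in L^2(w)$ there is $h\in H^1(w)$ such that*

$$\|g-h\|_w^2+\Lambda^{-2}\|\nabla h\|_w^2\le Cn^{1/m}\,\mathcal D_w(g).$$

We begin with some reductions. After a dilation, $\Lambda=1$. The case $l=1$ of (7) makes $\log w$ Lipschitz. Convolution with a smooth probability kernel of sufficiently small support thus changes $w$ by a factor of at most $2$, and it preserves (7). We may therefore assume that $\log w$ is smooth and that each of its derivatives of positive order is bounded. These additional bounds serve only to justify the calculations.

For the rest of this subsection, we drop the subscript $w$. Define

$$A_ju=-w^{-1}\partial_j(w\,\partial_ju),\qquad A=\sum_jA_j,$$

so that $\langle u,Au\rangle=\|\nabla u\|^2$.

Let $\mathcal S$ be the space of smooth functions whose derivatives of all orders lie in $L^2(w)$. Multiplication by $\sqrt w$ identifies $\mathcal S$ with the intersection of the usual $L^2$ Sobolev spaces. It turns $A$ into the negative Laplacian plus a potential that is bounded together with all its derivatives. Hence $A$ is nonnegative and self-adjoint, its resolvents preserve $\mathcal S$, and integration by parts is valid on $\mathcal S$.

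For $u\in\mathcal S$, the function $A_ju$ is orthogonal to every function in $L^2(w)$ that does not depend on $x_j$. Cauchy–Schwarz then gives

$$\langle g,Au\rangle\le\mathcal D(g)^{1/2}\Big(\sum_j\|A_ju\|^2\Big)^{1/2}. \tag{8}$$

Moreover, by (7),

$$\sum_j\|A_ju\|^2\le2\sum_j\|\partial_j^2u\|^2+2\|\nabla u\|^2. \tag{9}$$

The next two facts use (8) to control different parts of the spectrum of $A$.

**Fact 5.3.** *For $g\in\mathcal S$, we have $\langle g,A(n+A)^{-1}g\rangle\le6\,\mathcal D(g)$.*

*Proof.* Put $u=(n+A)^{-1}g$. Differentiate the identity $-\operatorname{div}(w\nabla u)=wAu$ in $x_j$, multiply by $\partial_ju$, and integrate. The result is

$$\|\nabla\partial_ju\|^2=-\int\partial_jw\;\nabla u\cdot\nabla\partial_ju\;dx-\langle Au,\partial_j^2u\rangle .$$

Since $|\nabla\log w|\le\sqrt n$, we have $\|\sum_j\partial_j^2u\|\le\|Au\|+\sqrt n\|\nabla u\|$. Summing over $j$, and using the Hilbert–Schmidt norm for the Hessian,

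$$\|\nabla^2u\|^2\le\sqrt n\,\|\nabla u\|\,\|\nabla^2u\|+\|Au\|\big(\|Au\|+\sqrt n\|\nabla u\|\big).$$

Thus $\|\nabla^2u\|^2\le3\|Au\|^2+2n\|\nabla u\|^2$. By (9),

$$\sum_j\|A_ju\|^2\le6\big(\|Au\|^2+n\|\nabla u\|^2\big)=6\langle g,Au\rangle .$$

The claim now follows from (8). $\square$

**Fact 5.4.** *For $g\in\mathcal S$ and $1\le\lambda\le n$,*

$$\Big\langle g,\frac A\lambda\Big(1+\frac A\lambda\Big)^{-2m}g\Big\rangle\le C\Big(\frac n\lambda\Big)^{1/m}\mathcal D(g).$$

*Proof.* Let $J=(1+A/\lambda)^{-1}$. Fix $j$ and write $\partial=\partial_j$.

*One application of $J$.* For $v\in\mathcal S$, put $\psi=Jv$ and $r=v-\psi$. Then

$$-\operatorname{div}(w\nabla\psi)=\lambda wr. \tag{10}$$

Define

$$E_l^2=\|\nabla\partial^l\psi\|^2+\lambda\|\partial^lr\|^2,\qquad B_l^2=\|\nabla\partial^l\psi\|^2+\lambda\|\partial^l\psi\|^2 .$$

Spectral calculus gives $E_0^2=\langle v,AJv\rangle\le\|\nabla v\|^2$.

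For $1\le l\le m$, apply $\partial^l$ to (10), multiply by $\partial^l\psi$, and integrate. Leibniz's rule gives

$$B_l^2=\lambda\langle\partial^lv,\partial^l\psi\rangle-\sum_{i<l}\binom li\int\partial^{l-i}w\,\Big(\nabla\partial^i\psi\cdot\nabla\partial^l\psi-\lambda\,\partial^ir\,\partial^l\psi\Big)\,dx .$$

Only derivatives of $w$ in direction $j$ appear. By (7) and Cauchy–Schwarz,

$$B_l\le\sqrt\lambda\,\|\partial^lv\|+C\sum_{i<l}E_i .$$

We also have $E_l\le B_l+\sqrt\lambda\|\partial^lv\|$. Induction on $l$ therefore yields

$$B_l\le C\Big(\|\nabla v\|+\sqrt\lambda\sum_{i=1}^l\|\partial^iv\|\Big),\qquad1\le l\le m. \tag{11}$$

*Iteration.* Introduce the seminorms

$$[v]_l=\lambda^{-1/2}\|\nabla v\|+\sum_{i=1}^l\lambda^{-(i-1)/2}\|\partial^iv\| .$$

For $1\le i\le l\le m$, inequality (11) gives $\|\partial^{i+1}\psi\|\le B_i\le C\lambda^{i/2}[v]_l$. In addition, $\|\partial\psi\|\le\lambda^{-1/2}B_1\le C[v]_l$ and $\|\nabla\psi\|\le\|\nabla v\|$. Hence

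$$[Jv]_{l+1}\le C[v]_l,\qquad1\le l\le m .$$

Put $u=J^mv$. Applying this bound $m$ times gives

$$\|\partial_j^{m+1}u\|\le C\lambda^{m/2}\big(\lambda^{-1/2}\|\nabla v\|+\|\partial_jv\|\big).$$

Square, sum over $j$, and use $\lambda\le n$:

$$\sum_j\|\partial_j^{m+1}u\|^2\le Cn\lambda^{m-1}\|\nabla v\|^2. \tag{12}$$

*Interpolation.* On an interval of length $\rho^{-1/2}$, the standard interpolation inequality [12, Chapter 5] states that

$$\int|\zeta'|^2\le C\Big(\rho\int|\zeta|^2+\rho^{1-m}\int|\zeta^{(m)}|^2\Big).$$

If $\rho\ge1$, then $w$ varies by a factor of at most $e$ on every axis-parallel interval of this length. We may therefore insert the weight $w$, take $\zeta=\partial_ju$, and sum over a partition of each line in direction $j$.

Choose $\rho=\lambda(n/\lambda)^{1/m}$, so that $\rho^m=n\lambda^{m-1}$. Using (12), (9), and $\|\nabla u\|\le\|\nabla v\|$, we obtain

$$\sum_j\|A_ju\|^2\le C\rho\,\|\nabla v\|^2 .$$

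Finally, take $v=J^mg$. Then $\|\nabla v\|^2=\langle g,AJ^{2m}g\rangle=\langle g,Au\rangle$, and (8) shows that this quantity is at most $C\rho\,\mathcal D(g)$. Dividing by $\lambda$ proves the claim. $\square$

*Proof of Lemma 5.2.* Let $\lambda$ range over the powers of two in $[1,n]$. For every $z\ge0$,

$$\frac z{1+z}\le\frac{2z}{n+z}+3^{2m}\sum_\lambda\frac z\lambda\Big(1+\frac z\lambda\Big)^{-2m}.$$

To check this, keep the term $\lambda=1$ when $z\le1$, the term with $\lambda\le z<2\lambda$ when $1\le z\le n$, and the first term when $z\ge n$.

Apply this inequality to $A$. Facts 5.3 and 5.4 and a geometric sum give

$$\langle g,A(1+A)^{-1}g\rangle\le Cn^{1/m}\mathcal D(g)$$

for $g\in\mathcal S$. By continuity, the same holds for all $g\in L^2(w)$. For $h=(1+A)^{-1}g$, the left side equals $\|g-h\|^2+\|\nabla h\|^2$. $\square$

### 5.2 Proof of Lemma 1.3

Take $L=1$, and let $w$ be the density from Lemma 5.1. Then $\pi\le2w$, and the nonnegative function $w-(1-p)^n\pi$ has integral at most $np$. Since $|g-P_jg|\le1$,

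$$\mathcal D_w(g)\le\sum_j\|g-P_jg\|_w^2\le\mathcal D_\pi(g)+n^2p .$$

Let $h$ be given by Lemma 5.2. Inequality (2) extends to $H^1(w)$ because $\pi\le2w$. Thus

$$\begin{aligned}
\operatorname{Var}_\pi(g)&\le2\|g-h\|_\pi^2+2\kappa\|\nabla h\|_\pi^2\\
&\le4\kappa\Lambda^2\big(\|g-h\|_w^2+\Lambda^{-2}\|\nabla h\|_w^2\big)\\
&\le C\kappa n^{1/m}\log(1/p)\,\big(\mathcal D_\pi(g)+n^2p\big).
\end{aligned}$$

Choose $p=c\,(\varepsilon/(\kappa n))^6$ with $c$ small. The additive term is at most $C\kappa n^3\sqrt p\le\varepsilon$, and $\log(1/p)\le C\log(\kappa n/\varepsilon)$. $\square$

### 5.3 $L_0$ isoperimetry

*Proof of Theorem 1.2(a).* In the notation of Section 3, set

$$S_1=G\cap\{\hat s<-\Delta\},\qquad S_2=G\cap\{\hat s>\Delta\},$$

and let $S_3$ be the rest of the space. The sets $S_1$ and $S_2$ are axis-disjoint by Lemma 3.3, and they have equal measure by symmetry.

Given $s$, the angles $\theta_i=k(x_i-s)\bmod2\pi$ are independent. The Fourier series of the wrapped normal distribution shows that their density is

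$$\frac{1+a\cos\theta}{2\pi Z(s)}\Big(1+2\sum_{r\ge1}e^{-r^2k^2/2}\cos r(\theta+ks)\Big)\le\Big(1+\frac1N\Big)\frac{1+a\cos\theta}{2\pi}.$$

The joint law of $(s,\theta_1,\dots,\theta_N)$ is therefore at most $e$ times a law under which $s$ has the same normal distribution and is independent of the angles. Since $\hat s-s$ is a function of the angles,

$$\Pi(|\hat s|\le\Delta)\le\frac{2e\Delta}{\sigma\sqrt{2\pi}}\le\frac{24}{k\sqrt{\beta N}} .$$

When $\kappa\le n^{10}$, the additional contribution $\Pi(G^c)\le2N^{-10}$ is of smaller order. Substituting (4) gives the bound on $\Pi(S_3)$. That bound is less than $1/3$ for large $n$, so $\Pi(S_1)=\Pi(S_2)\ge1/3$. $\square$

*Proof of Theorem 1.2(b).* Let $g$ be the indicator of $S_1$. On an axis-parallel line, let $q_1,q_2,q_3$ be the conditional probabilities of the three sets. Axis-disjointness forces $q_1=0$ or $q_2=0$, so $q_1(1-q_1)\le q_3$. Averaging over lines and summing over directions gives $\mathcal D_\pi(g)\le n\,\Pi(S_3)$. Since

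$$\operatorname{Var}_\pi(g)\ge\tfrac12\min\{\Pi(S_1),\Pi(S_2)\},$$

the result follows from Lemma 1.3 with $\varepsilon/2$ in place of $\varepsilon$. $\square$

## 6 Discussion

The exponent $1+1/m$ reflects a single balance. Under (1) with $L$ of order one, a ripple of frequency $k$ in one coordinate can have amplitude $k^{-m}$. Ripples in $n$ coordinates jointly record a phase once $nk^{-2m}$ is large. A diffusion refreshes such a ripple at a rate of order $k^2$, while the Gibbs sampler does so only once per sweep. At the largest useful frequency, the ratio of these rates is about $n^{1/m}$. Lemma 5.2 shows that no other mechanism produces a larger loss.

Our lower bound concerns the enlarged class of Definition 1. The potential (5) is not convex, and its full Hessian is not bounded independently of $n$. The construction does not apply to the log-concave targets of [1, 3]. It shows that an argument which uses convexity only through a Poincaré, log-Sobolev, or Cheeger inequality, and smoothness only through (1), cannot recover their linear rate.

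Two gaps remain. For fixed $M$ and $\gamma$, the bounds in Theorem 1.1 differ by a factor of order $\log(\kappa n)(\log n)^{1/m}$. Theorem 1.2 leaves a polynomial gap: for $m=2$ and constant $\kappa$, it places the worst-case isoperimetric coefficient between $n^{-3/2}$ and $n^{-3/4}$, up to logarithms. We do not know which exponent is correct.
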